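# Capacity Regions for Classes of Three-Receiver Multilevel Broadcast Channels with Side Information

Claude

*Autonomous unpublished manuscript*

*Abstract*—Hajizadeh and Hodtani gave an achievable rate region for the three-receiver multilevel broadcast channel (BC) with side information known non-causally at the transmitter. We enlarge this region and find the capacity region of three classes of channels. The first is the discrete class in which receivers $Y_1$ and $Y_3$ also know the state. The other two are Gaussian: the receivers suffer different interferences known only to the transmitter, and the receiver of the private message has the smallest noise variance. If the interference covariance matrix is at least $6(P+N_{\max})I$, where $P$ is the power and $N_{\max}$ the largest noise variance, the capacity region is given by one explicit inequality, even when all three noise variances differ. If the two receivers that want only the common message have equal noise variances, we find the capacity region for any two distinct jointly Gaussian interferences. The Gaussian converses rest on two entropy inequalities with coefficients of both signs.

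*Keywords: multilevel broadcast channel, side information, dirty paper coding, extremal inequality*

## I. Introduction

Multilevel BCs were introduced by Borade *et al.* [2], and Nair and El Gamal [3] solved the three-receiver case by indirect decoding. Gel'fand and Pinsker [4] solved the single-user channel with non-causal side information (SI), and Costa [5] solved its Gaussian version. Steinberg [6] found the capacity region of the degraded BC with SI when the stronger receiver knows the state. Hajizadeh and Hodtani [1, Theorem 1] gave an inner bound for the multilevel BC with SI. Bahrami and Hodtani [7] gave another, together with an outer bound for informed receivers, which they matched to it only under an extra ordering assumption.

The main obstacle is the common message, which must be precoded against two states at once. Nair, El Gamal and Chia [8] and Piantanida and Shamai [9] used Marton coding for this purpose. For two Gaussian receivers, Steinberg and Shamai [10] conjectured that time sharing becomes optimal as independent interferences grow without bound. Khisti *et al.* [11] proved this limit for equal noise variances and proposed a layered scheme. Rini and Shamai [12] approximated the common-message capacity within a constant gap for several classes of channels.

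In this paper we go from inner bounds to exact capacity regions. Our main result, Theorem 3, holds at finite, sufficiently strong interference and allows three different noise variances, provided that $Y_1$ has the smallest. Theorem 4 removes the strength condition when $Y_2$ and $Y_3$ have equal noise variances.

The codes combine ideas of [3]–[5], [8], [9] and [11], and the discrete converse combines those of [3] and [6]. The main new tools are Lemmas 2 and 3. Their proofs rotate the signal against a Gaussian copy, in the spirit of [13], [14] and the heat-flow method of [16]. They also compare every term with an auxiliary receiver, an idea of Gohari and Nair [15].

Section II gives the definitions. Sections III and IV treat discrete and Gaussian channels, respectively, and Section V concludes.

## II. Definitions

Logarithms are natural, $C(x)=\frac12\log(1+x)$, and $\succeq$ is the positive semidefinite order.

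***Definition 1:*** A multilevel BC with SI has an i.i.d. state $S$ and transition law $p(y_1,y_3|x,s)p(y_2|y_1)$. The encoder maps $S^n$ and independent uniform messages $M_0,M_1$, of rates $R_0,R_1$, to $X^n$. Every receiver decodes $M_0$, and $Y_1$ also decodes $M_1$. The capacity region is the closure of the set of rate pairs attainable with vanishing average error probability.

***Definition 2:*** The Gaussian multilevel BC with SI is

$$Y_1=X+g_2\cdot S+Z_1,\qquad Y_k=X+g_k\cdot S+Z_k,\quad k=2,3,$$

with $\frac1n\sum_i \mathsf EX_i^2\le P$. Here $S\sim\mathcal N(0,I_2)$, $g_2,g_3\in\mathbb R^2$, and $Z_k\sim\mathcal N(0,N_k)$ with $N_k>0$. The noise $Z_2$ is $Z_1$ plus independent noise, so $N_1\le N_2$. Every centered jointly Gaussian pair of interferences can be written as $(g_2\cdot S,\,g_3\cdot S)$. We denote its covariance matrix by $\Sigma$.

## III. Multilevel Broadcast Channel with Side Information

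Let $\mathcal P$ be the set of finite-alphabet distributions $p(u,u_2,v,u_3,w,x|s)$ for which either $U_2$ is constant or $I(U_2;Y_1|U)>I(U_2;S|U)$. Put

$$\begin{aligned}
B_2&=I(UU_2;Y_2)-I(UU_2;S),\\
B_3&=I(UVU_3;Y_3)-I(U;S)-I(VU_3;SU_2|U),\\
A_1&=I(V;Y_1|UU_2)-I(V;S|UU_2),\\
A_2&=I(W;Y_1|UU_2V)-I(W;SU_3|UU_2V).
\end{aligned}$$

***Theorem 1:*** For each distribution in $\mathcal P$, the capacity region contains all nonnegative pairs with

$$R_0\le\min\{B_2,B_3\},\qquad R_1\le A_1+A_2,\qquad R_0+R_1\le B_3+A_2.\tag{1}$$

***Corollary 1.1:*** Region (1) contains those of [7, Theorem 1] and [1, Theorem 1]. With $U_2,U_3$ constant, (1) is a subset of the constraints in [7]. For [1], also set $W=X$. The factor $p(x|v,s)$ used there gives $I(X;S|UV)\le I(X;S|V)$ and $A_2\ge I(X;Y_1|V)-I(X;S|V)$.

***Proof:*** If $R_0=0$, Gel'fand–Pinsker coding for $Y_1$ with auxiliary $(U,U_2,V,W)$ suffices. Otherwise split $m_1$ into $(m_{11},m_{12})$, of rates $R_{11},R_{12}$.

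***Codebook Generation:*** Generate five random binned codebooks as in the table. The rate within each bin slightly exceeds the last entry. If that entry is zero, the bin holds one word.

| Word | Superposed on | Bin index | Rate within a bin |
|---|---|---|---|
| $\mathbf u$ | none | $m_0$ | $I(U;S)$ |
| $\mathbf u_2$ | $\mathbf u$ | none | $I(U_2;S\mid U)$ |
| $\mathbf v$ | $\mathbf u$ | $m_{11}$ | $I(V;SU_2\mid U)$ |
| $\mathbf u_3$ | $\mathbf u,\mathbf v$ | none | $I(U_3;SU_2\mid UV)$ |
| $\mathbf w$ | $\mathbf u,\mathbf u_2,\mathbf v$ | $m_{12}$ | $I(W;SU_3\mid UU_2V)$ |

***Encoding:*** In this order, take from each bin the first word that is jointly typical with $\mathbf s$ and the words already chosen. The covering lemma [17] ensures success. Draw $\mathbf x$ from its conditional law.

***Decoding:*** Given the encoder's choice, each unchosen word is conditioned at most on an event of probability near one, so the packing lemma [17] applies. Receiver $Y_2$ finds $\mathbf u$ indirectly through $\mathbf u_2$ if $R_0<B_2$. Receiver $Y_3$ finds it through $(\mathbf v,\mathbf u_3)$ if $R_0+R_{11}<B_3$.

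Receiver $Y_1$ obtains $\mathbf u$ by simulating $Y_2$, and then obtains $\mathbf u_2$ by the condition defining $\mathcal P$. It decodes $m_1$ if $R_{12}<A_2$ and $R_1<A_1+A_2$.

If $A_2\le0$, make $W$ constant, which only enlarges (1), and set $R_{12}=0$. Otherwise take $R_{12}$ just below $\min\{R_1,A_2\}$. Taking the closure gives (1). ∎

***Theorem 2:*** Suppose that the alphabets are finite and that $S$ is part of both $Y_1$ and $Y_3$. Whether or not $Y_2$ contains $S$, the capacity region is the closure of the union over $p(u,v,x|s)$ of the regions

$$\begin{aligned}
R_0&\le\min\{I(U;Y_2)-I(U;S),\ I(UV;Y_3|S)\},\\
R_1&\le I(X;Y_1|US),\\
R_0+R_1&\le I(UV;Y_3|S)+I(X;Y_1|UVS).
\end{aligned}$$

***Proof:*** For achievability, take $W=X$ and constant $U_2,U_3$ in (1).

For the converse, let $U_i=(M_0,Y_2^{i-1},S_{i+1}^n)$ and $V_i=(S^{i-1},Y_1^{i-1},Y_{3,i+1}^n)$. We omit the $o(n)$ terms from Fano's inequality. The converse of [4] gives $nR_0\le\sum_i[I(U_i;Y_{2i})-I(U_i;S_i)]$. Moreover,

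$$\begin{aligned}
nR_0&\le\textstyle\sum_iI(M_0Y_{3,i+1}^n;Y_{3i}|S^n),\\
nR_1&\le\textstyle\sum_iI(X_i;Y_{1i}|M_0S^nY_1^{i-1}),\\
n(R_0+R_1)&\le\textstyle\sum_i\big[I(M_0Y_1^{i-1}Y_{3,i+1}^n;Y_{3i}|S^n)+I(X_i;Y_{1i}|M_0S^nY_1^{i-1}Y_{3,i+1}^n)\big].
\end{aligned}$$

The third line is the sum of the first two, rewritten by the Csiszár sum identity. Appending $Y_2^{i-1}$ to $Y_1^{i-1}$ changes no term, by degradedness. Since conditioning reduces entropy, each summand is at most the corresponding expression in the theorem, evaluated at $(U_i,V_i)$. Finally, include a uniform time index in $U$. ∎

## IV. Gaussian Multilevel Broadcast Channel with Side Information

Write $\{a,b\}=\{2,3\}$ with $N_a\le N_b$.

***Theorem 3:*** Suppose that $N_1\le N_a$ and $\Sigma\succeq6(P+N_b)I$. The capacity region is the set of nonnegative pairs with

$$e^{4R_0}\big(N_1e^{2R_1}+N_a-N_1\big)+e^{2R_0}(N_b-N_a)\le P+N_b.\tag{2}$$

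Thus, above a finite interference level, it is exactly optimal to send the common message twice.

***Remark 1:*** The region of [1] can be arbitrarily far from (2). Put $Q=|g_2|^2$. For any distribution, its bounds on $R_0$ and $R_1$ imply

$$R_0+R_1\le I(UX;Y_1)-I(UX;S)\le h(Y_1)-h(g_2\cdot S)\le\tfrac12\log\frac{(\sqrt P+\sqrt Q)^2+N_1}{Q}.$$

That region therefore shrinks to the origin as $Q\to\infty$, whereas (2) does not depend on $Q$.

**Proof of Theorem 3:**

**Achievability:** Use three dirty paper layers [5], for $Y_b$, $Y_a$ and $Y_1$ in this order, with powers $p_b+p_a+p=P$. Each layer is precoded against its receiver's interference and the earlier layers. Later layers act as noise. The rates are

$$C\Big(\frac{p_b}{p_a+p+N_b}\Big),\qquad C\Big(\frac{p_a}{p+N_a}\Big),\qquad C\Big(\frac p{N_1}\Big).$$

The first two layers each carry $M_0$, and the last carries $M_1$. Receiver $Y_1$ gets $M_0$ by simulating $Y_2$. Eliminating the powers gives (2).

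**Converse:** We first prove three lemmas. For random $n$-sequences, write $\langle A,B\rangle=\frac1n\mathsf E\sum_iA_iB_i$. Let $L=(L_1,L_2)$ be a pair of $n$-sequences with finite second moments, jointly distributed with a random vector $M$.

For a subspace $\mathcal A\subseteq\mathbb R^2$ with orthogonal projection $\Pi_{\mathcal A}$, put

$$\mathcal D(\mathcal A)=\tfrac1n\,\mathsf E\,D\big(P_{\Pi_{\mathcal A}L|M}\,\big\|\,\text{standard Gaussian on }\mathcal A^n\big).$$

We write $\mathcal D(L)$ for $\mathcal D(\mathbb R^2)$ and assume that it is finite. For $r\in\mathbb R^2$ with $|r|\le1$, let $\mathcal D(r)$ be the same quantity for $r\cdot L+\sqrt{1-|r|^2}\,Z$, where $Z$ is an independent standard Gaussian sequence. For a symmetric matrix $Q$ and a pair $m$ of sequences, put $Q[m]=\sum_{j,k}Q_{jk}\langle m_j,m_k\rangle$.

Call $L$ *smooth* if $L=\sqrt{1-\lambda}\,L^\circ+\sqrt\lambda\,G$, where $0<\lambda<1$ and $G$ is standard Gaussian and independent of $(L^\circ,M)$. As $\lambda\to0$, each divergence tends to its value for $L^\circ$, by data processing and lower semicontinuity. It therefore suffices to prove Lemmas 2 and 3 for smooth $L$.

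**Lemma 1:** Let $L$ be smooth and $|r|\le1$. There are pairs $m_{\mathcal A}$, depending on $\alpha\in[0,\pi/2]$, such that

$$\mathcal D(\mathcal A)-\mathcal D(r)=\int_0^{\pi/2}(\Pi_{\mathcal A}-rr^T)[m_{\mathcal A}]\,\sin\alpha\cos\alpha\,d\alpha,\tag{3}$$

$$Q[m_{\mathcal A}]\le Q[m_{\mathcal B}]\qquad\text{whenever }\mathcal A\subseteq\mathcal B\text{ and }Q\succeq0.\tag{4}$$

**Proof:** Append four independent standard Gaussian sequences to $L$, and call the resulting six-tuple $\Xi$. Let $\rho$ be its score (the gradient of its log-density) given $M$. The last four components of $\rho+\Xi$ vanish.

Regard $\mathcal A$ as a subspace of $\mathbb R^3$, and put $\hat r=(r,\sqrt{1-|r|^2})$. Let $O=O(\alpha)$ have the rows $(e\cos\alpha,\,e\sin\alpha)$, for $e$ in an orthonormal basis of $\mathcal A$, and the row $(-\hat r\sin\alpha,\,\hat r\cos\alpha)$. These rows are orthonormal, so $\dot OO^T$ is antisymmetric. Let $f(\alpha)$ be the normalized divergence of $O\Xi$ from the standard Gaussian, given $M$. Then $f(0)=\mathcal D(\mathcal A)$ and $f(\pi/2)=\mathcal D(r)$.

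The score $\rho_O$ of $O\Xi$ satisfies $\mathsf E[\rho|M,O\Xi]=O^T\rho_O$. Write $\Xi=\Xi^\circ+\sqrt\lambda\,G'$ with $G'$ independent standard Gaussian. We use the gradient formula for linear Gaussian channels [18]: for $\Xi^\circ$ with finite second moments, the normalized entropy of $O\Xi^\circ$ plus white noise has derivative $-\langle\rho_O,\dot O\Xi^\circ\rangle$. Since $\mathsf E[G'|M,O\Xi]=-\sqrt\lambda\,O^T\rho_O$, antisymmetry allows us to replace $\Xi^\circ$ by $\Xi$ here.

Put $m=\mathsf E[\rho+\Xi\,|\,M,O\Xi]$. Then $Om=\rho_O+O\Xi$, and

$$f'=\langle\rho_O+O\Xi,\dot O\Xi\rangle=\langle Om,\dot Om\rangle-\langle\rho_O+O\Xi,\dot OO^T\rho_O\rangle.$$

The last term vanishes by antisymmetry, because $\langle(O\Xi)_j,(\rho_O)_k\rangle=-\delta_{jk}$.

Let $m_{\mathcal A}$ be the first two components of $m$. The upper left $2\times2$ block of $O^TO$ is $\Pi_{\mathcal A}\cos^2\alpha+rr^T\sin^2\alpha$. Hence $f'=(rr^T-\Pi_{\mathcal A})[m_{\mathcal A}]\sin\alpha\cos\alpha$, which proves (3). The conditioning in $m_{\mathcal A}$ grows with $\mathcal A$, so (4) is Jensen's inequality. ∎

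Below, $m_y$, $m_L$ and $m_0$ refer to the line through $y$, the whole plane and the zero subspace.

**Lemma 2:** Let $y_1,y_2,d\in\mathbb R^2$ be pairwise non-parallel unit vectors, let $\mu_1,\mu_2\ge1$, and put $c=\mu_1+\mu_2-1$. If the matrix $\Psi=cI+dd^T-\sum_k\mu_ky_ky_k^T$ is singular, then

$$\mu_1\mathcal D(y_1)+\mu_2\mathcal D(y_2)\le c\,\mathcal D(L)+\mathcal D(d).\tag{5}$$

**Proof:** Choose axes so that $\Psi w=0$ for $w=(1,0)$. After sign changes and a reflection, $y_k$ has angle $\phi_k\in(-\pi/2,\pi/2]$ and $d$ has angle $\phi\in[0,\pi/2]$. The equations $w^T\Psi w=0$ and $d^T\Psi w=0$ read

$$\sum_k\mu_k\sin^2\phi_k=\sin^2\phi,\qquad\sum_k\mu_k\sin\phi_k\sin(\phi-\phi_k)=0.$$

The first gives $|\phi_k|\le\phi$, so $\sin(\phi-\phi_k)>0$. The second then shows that $\phi_1$ and $\phi_2$ are nonzero with opposite signs. After relabeling,

$$-\phi<\phi_1<0<\phi_2<\phi.$$

Apply Lemma 1 with $r=sy_2$, where

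$$s^2=\frac{\cos\phi\,\cos(\phi-\phi_2)}{\cos\phi_2}\in\big[0,\cos^2(\phi-\phi_2)\big].$$

Put $Q_k=\mu_k(y_ky_k^T-rr^T)$ and $Q_d=rr^T-dd^T$. By (3), the right side of (5) minus the left side is the weighted integral of

$$c(I-rr^T)[m_L]-Q_1[m_{y_1}]-Q_2[m_{y_2}]-Q_d[m_d].$$

By (4), it suffices to write $c(I-rr^T)=F_1+F_2+F_d$ with $F_j\succeq0$ and $F_j\succeq Q_j$. With $z=(-\sin\phi_2,\cos\phi_2)$ and $\zeta=\cos\phi\sin(\phi-\phi_2)/\sin\phi_2\ge0$, take

$$F_2=Q_2,\qquad F_d=\zeta zz^T,\qquad F_1=(\mu_1-1)(1-s^2)y_2y_2^T+(c-\zeta)zz^T.$$

These have the required sum, and $F_2,F_d\succeq0$. Note that a symmetric $2\times2$ matrix annihilating $w$ is positive semidefinite as soon as its form is nonnegative at one vector not parallel to $w$.

The choices of $s$ and $\zeta$ make the $y_2$- and $z$-components of $(F_d-Q_d)w$ vanish. Also $y_2^T(F_d-Q_d)y_2=\cos^2(\phi-\phi_2)-s^2\ge0$. Thus $F_d\succeq Q_d$.

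Next, $F_1-Q_1=\Psi-(F_d-Q_d)$ annihilates $w$. The $z$-component of this equation gives

$$c-\zeta=\mu_1\cos\phi_1\sin(\phi_2-\phi_1)/\sin\phi_2\ge0,$$

so $F_1\succeq0$. The form of $Q_1$ is nonpositive at the normal to $y_1$, which is not parallel to $w$. Thus $F_1\succeq Q_1$. ∎

**Lemma 3:** Let $u,d\in\mathbb R^2$ be unit vectors, $v\in\mathbb R^2$, $\varepsilon\ge0$ and $\nu\ge1$. If

$$vv^T+\varepsilon uu^T=dd^T+\nu^{-1}(I-dd^T),\tag{6}$$

then $\nu\mathcal D(v)+\varepsilon\mathcal D(u)\le\mathcal D(L)+(\nu-1)\mathcal D(d)$.

**Proof:** By (6), $F=I-vv^T-\varepsilon uu^T\succeq0$. Apply Lemma 1 with $r=v$. Subtracting (3) for the zero subspace from (3) for the line through $u$ expresses $\mathcal D(u)$ as the weighted integral of

$$uu^T[m_u]-vv^T[m_u]+vv^T[m_0]\le uu^T[m_L].$$

So the right side of the claim minus the left side is at least the weighted integral of

$$F[m_L]+(\nu-1)(dd^T-vv^T)[m_d].$$

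By (4), replacing $m_L$ by $m_d$ does not increase this. By (6), the result is $(\nu-1)\varepsilon\,uu^T[m_d]\ge0$. ∎

We now take a code and omit the vanishing Fano terms. Adding a constant to the input, we may assume $\langle X,X\rangle=P$.

*Step 1: the private rate.* Define $p\ge0$ by $h(X+Z_1|M_0,S)=\frac n2\log2\pi e(N_1+p)$. Fano's inequality and the conditional entropy power inequality, used as in [19], give

$$R_1\le C(p/N_1),\qquad h(X+Z_a|M_0,S)\ge\tfrac n2\log2\pi e(N_a+p).\tag{7}$$

Put $\theta=\langle X,S\rangle\in\mathbb R^2$ and

$$E=X-\theta\cdot S+Z_a,\qquad T=P+N_a-|\theta|^2,\qquad N'=N_b-N_a,\qquad t=T+N'.$$

Then $\langle E,S\rangle=0$ and $\langle E,E\rangle=T$.

*Step 2: revealing part of the state.* As in [11], [12], we give part of the interference to the receivers. The matrix with rows $g_a+\theta$ and $g_b+\theta$ has least singular value at least

$$\sqrt{6(P+N_b)}-\sqrt2\,|\theta|\ge2\sqrt t,$$

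by Cauchy–Schwarz and $|\theta|^2+t=P+N_b$.

Put $\beta=T+t/2$. Let $S',S''$ be independent white Gaussian sequences of variances $2t$ and $\beta+2N'$. The covariance matrix of $(S''-S'/2,\ S')$ is

$$\begin{pmatrix}2t+N'&-t\\-t&2t\end{pmatrix}\preceq4tI.$$

Using $S$ and auxiliary randomness, we can therefore write

$$\big((g_a+\theta)\cdot S,\ (g_b+\theta)\cdot S\big)=(S''-S'/2,\ S')+\Gamma,$$

with $S',S'',\Gamma$ independent and Gaussian, and with $\langle E,S'\rangle=\langle E,S''\rangle=0$. Once $\Gamma$ is revealed and subtracted, the outputs $Y_a$ and $Y_b$ are equivalent to

$$Y=B+S'',\quad\text{where }B=E-S'/2,\qquad\text{and}\qquad V=E+S'+Z',$$

with $Z'$ independent white Gaussian noise of variance $N'$.

Set $M=(M_0,\Gamma)$. For a tuple of sequences, let $\Delta(\cdot)$ be its normalized divergence, given $M$, from the centered i.i.d. Gaussian law with the same inner products. This quantity is nonnegative, is invariant under invertible linear maps, and does not decrease when the tuple is enlarged. Fano's inequality and (7) give

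$$R_0\le\min\{\Delta(Y),\Delta(V)\},\qquad\Delta(S',S'')=0,\qquad\Delta(E,S',S'')\le\Lambda:=\tfrac12\log\frac T{N_a+p}.\tag{8}$$

*Step 3: the stronger receiver.* We have $I(Y;E,S'|M)\ge I(Y;B|M)$. Under the Gaussian law with the same inner products, these two informations are equal. Hence

$$\Delta(E,S',S'')-\Delta(E,S')\ge\Delta(Y,B)-\Delta(B).$$

Suppose that $N'>0$, and put $\eta^2=\beta/(\beta+2N')$. In the normalized pair $(B,S'')$, let $y_1,y_2,d$ be the directions of $B,Y,S''$. Then $d=\sqrt{1+\eta^2}\,y_2-\eta y_1$.

The matrix $\Psi$ equals $\sum_k\mu_ky_k^\perp y_k^{\perp T}-d^\perp d^{\perp T}$, where $\perp$ denotes rotation by a right angle. It is therefore singular when $\eta^2/\mu_1+(1+\eta^2)/\mu_2=1$. Take $\mu_1=1$ and $\mu_2=(\beta+N')/N'$. Since $\Delta(S'')=0$, Lemma 2 gives

$$\Delta(Y,B)\ge\Delta(Y)+\frac{N'}{\beta+N'}\,\Delta(B).$$

This is trivially true for $N'=0$ as well. With $\varepsilon=\beta/(\beta+N')$, we conclude that

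$$\Delta(Y)+\Delta(E,S')\le\Lambda+\varepsilon\Delta(B).\tag{9}$$

*Step 4: the weaker receiver.* We claim that, for $0<\tau\le T$ and $\nu=(\tau+N')/\tau$,

$$\nu\Delta(V)+\varepsilon\Delta(B)\le\Delta(E,S')+\frac\nu2\log\frac t{\tau+N'}-\frac12\log\frac T\tau.\tag{10}$$

Let $\gamma_0$ be the Gaussian law with the inner products of $(E,S',Z')$. Under $\gamma_0$, the variables $A=E+(T/t)S'$, $B$ and $Z'$ are independent. Obtain a law $\gamma$ by reducing the variance of $A$ until $\operatorname{Var}_\gamma(E|S')=\tau$. Covariances with $B$ do not change. So under both laws $B$ has variance $\beta$, and $B+Z'$ is independent of $V$.

Let $L$ be the image of $(E,S')$ under a linear map that whitens $\gamma$. Let $u,d,v$ be the coefficient vectors on $L$ of $B,S',V$, each scaled to unit variance under $\gamma$. The pairs

$$(V,\ B+Z')\qquad\text{and}\qquad\big(S',\ E+Z'-\mathsf E_\gamma[E|S']\big)$$

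are $\gamma$-orthogonal bases of the same plane. Writing the projection onto this plane in each basis, and taking the block belonging to $L$, gives (6). Thus Lemma 3 applies.

Each divergence in Lemma 3 equals $\Delta(\cdot)+k(\cdot)$, where $k$ is the divergence of the corresponding marginal of $\gamma_0$ from that of $\gamma$. Here $k(B)=0$ and $k(V)=k(S',E+Z')$. By the chain rule,

$$\nu k(V)-k(E,S')-(\nu-1)k(S')=\nu k(E+Z'|S')-k(E|S')=\frac\nu2\log\frac{\tau+N'}t-\frac12\log\frac\tau T.$$

The quadratic terms cancel because $\nu/(\tau+N')=1/\tau$. Since $\Delta(S')=0$, this proves (10).

*Step 5: combining the bounds.* Adding (9) and (10) gives

$$\Delta(Y)+\nu\Delta(V)\le\frac12\log\frac\tau{N_a+p}+\frac\nu2\log\frac t{\tau+N'}.$$

Choose $\tau=(N_a+p)e^{2\Delta(Y)}$, which is at most $T$ by (8). Then

$$e^{2\Delta(V)}\big((N_a+p)e^{2\Delta(Y)}+N'\big)\le t\le P+N_b.$$

Together with (7) and (8), this is (2). ∎

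We next drop the strength condition and assume instead that $N_2=N_3=N$. For $\theta\in\mathbb R^2$ and $p\ge0$ with $|\theta|^2+p\le P$, put

$$T=P+N-|\theta|^2,\qquad\Lambda=\tfrac12\log\frac T{N+p},\qquad h_k=(\sqrt T,\ g_k+\theta)\in\mathbb R^3.$$

Let $\Pi_k$ be the projection onto $h_k^\perp$. For $v=(v_0,v_1,v_2)\in\mathbb R^3$, put $\ell_0=C(v_0^2)$ and $\ell_k=C(|\Pi_kv|^2)$, $k=2,3$.

***Theorem 4:*** If $N_1\le N_2=N_3=N$ and $g_2\ne g_3$, the capacity region is the closure of the union over $(\theta,p,v)$ of the regions

$$R_1\le C(p/N_1),\qquad R_0\le\min\big\{\Lambda-\ell_2,\ \Lambda-\ell_3,\ \tfrac12(\Lambda+\ell_0-\ell_2-\ell_3)\big\}.\tag{11}$$

**Proof:**

**Achievability:** If $\ell_0>\Lambda$, shrinking $v$ until $\ell_0=\Lambda$ does not reduce the minimum in (11). If $v_0=0$, then $v=0$ is at least as good. So assume $\ell_0\le\Lambda$, with $v_0>0$ or $v=0$, and put $\sigma=T/(1+v_0^2)$.

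Let $X=\theta\cdot S+X_0+X_m+X_1$, where $X_0,X_m,X_1$ are independent Gaussians, independent of $S$, with variances $T-\sigma$, $\sigma-N-p$ and $p$. Let $J\in\{2,3\}$ be an independent time-sharing variable. Use Theorem 1, extended to Gaussian variables by the usual quantization argument [17], with $V$ constant and

$$\begin{aligned}
U&=\big(J,\ X_0+\sqrt{\sigma(T-\sigma)/T}\,(v_1,v_2)\cdot S\big),\\
U_k&=1\{J=k\}\Big(X_m+\tfrac{\sigma-N-p}{\sigma}\big(X_0+(g_k+\theta)\cdot S\big)\Big),\\
W&=X_1+\tfrac p{p+N_1}(X-X_1+g_2\cdot S).
\end{aligned}$$

With $E=X-\theta\cdot S+Z_k$, the second component of $U$ is a multiple of $v\cdot(E/\sqrt T,S)+Z$, where $Z$ is standard Gaussian and independent of $(E,S)$. Hence $I(U;Y_k)-I(U;S)=\ell_0-\ell_k$. Costa's calculation [5] then gives

$$A_1=0,\qquad A_2=C(p/N_1),\qquad B_k=\ell_0-\ell_k+\Pr(J=k)(\Lambda-\ell_0).$$

Optimizing the law of $J$ yields (11).

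**Converse:** Define $p,\theta,E$ as in Step 1, and put $\hat L=(E/\sqrt T,S)$. Let $v$ maximize the minimum in (11), with value $R^*$. A maximizer exists because $h_2$ and $h_3$ are not parallel. We must show that $R_0\le R^*$.

Consider a decomposition $e_0=n_2+n_3$ of $e_0=(1,0,0)$ with $n_k\perp h_k$. Such decompositions form a line. In each of them $n_2,n_3$ are linearly independent, since $e_0\cdot h_k\ne0$.

Let $L$ be the projection of $\hat L$ onto their span. The remaining coordinate of $\hat L$ depends only on $S$; let $M$ consist of this coordinate and $M_0$. Within the span, let $y_2,y_3,d$ be unit normals to $n_2,n_3,e_0$. Because $h_k\perp n_k$, Fano's inequality and (7) give

$$R_0\le\mathcal D(y_k)\le\mathcal D(L)\le\Lambda,\qquad\mathcal D(d)=0.\tag{12}$$

In particular $\Lambda\ge0$, so $|\theta|^2+p\le P$, and we may assume $\Lambda>0$.

*Case $v=0$.* Here $R^*=\Lambda/2$. The second-order condition at the maximum gives $x_0^2\le|\Pi_2x|^2+|\Pi_3x|^2$ for all $x\in\mathbb R^3$. By duality, some decomposition has $|n_2|^2+|n_3|^2\le1$. Moving along the line of decompositions, we reach equality, and there $n_2\perp n_3$. Then $2R_0\le\mathcal D(y_2)+\mathcal D(y_3)\le\mathcal D(L)\le\Lambda$.

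*Case $v\ne0$.* Some convex combination of the active terms in (11) is stationary at $v$. Thus there are $\mu_2,\mu_3\ge\lambda\ge0$ with $\mu_2+\mu_3=1$ such that

$$R^*=(1-\lambda)\Lambda+\lambda\ell_0-\sum_k\mu_k\ell_k,\qquad\frac{\lambda v_0}{1+v_0^2}\,e_0=\sum_k\frac{\mu_k\Pi_kv}{1+|\Pi_kv|^2}.\tag{13}$$

Take the inner product of the second equation with $v$. If $\lambda=0$, this gives $\mu_k\ell_k=0$, so $R^*=\Lambda$ and (12) suffices. If $\lambda>0$, it gives $v_0\ne0$, and (13) supplies a decomposition with $n_k$ parallel to $\Pi_kv$. We use this one.

Let $\bar v\neq0$ be the projection of $v$ onto the span of $n_2,n_3$. Put $w=\bar v/\sqrt{1+|\bar v|^2}$ and $i(x)=-\frac12\log(1-x^2)$. For a unit vector $y$ in this plane, $C((\bar v\cdot y^\perp)^2)=i(|w|)-i(w\cdot y)$. So (13) says that $R^*=(1-\lambda)\Lambda+\Phi(w)$ and $\nabla\Phi(w)=0$, where

$$\Phi(w)=\sum_k\mu_k\,i(w\cdot y_k)-\lambda\, i(w\cdot d)-(1-\lambda)\,i(|w|).$$

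Let $K=I-ww^T$, $L'=K^{-1/2}L$ and $y'=K^{1/2}y/|K^{1/2}y|$. Form $\Psi$ from the directions $y_2',y_3',d'$ and the weights $\mu_k/\lambda$. Then $\lambda\Psi\bar v=-K^{1/2}\nabla\Phi(w)=0$, so Lemma 2 applies to $L'$. The divergences for $L'$ are

$$\mathcal D'(y')=\mathcal D(y)-i(w\cdot y)+\tfrac12(y'\cdot\bar v)^2,\qquad\mathcal D'(L')=\mathcal D(L)-i(|w|)+\tfrac12|\bar v|^2.$$

In (5) the quadratic terms cancel, because $\bar v^T\Psi\bar v=0$. Therefore

$$R_0\le\sum_k\mu_k\mathcal D(y_k)\le(1-\lambda)\mathcal D(L)+\lambda\mathcal D(d)+\Phi(w)\le R^*.\qquad∎$$

## V. Conclusion

We enlarged the achievable region of [1] and determined the capacity region of the discrete multilevel BC when $Y_1$ and $Y_3$ know the state. For Gaussian channels with SI only at the transmitter and $N_1\le\min\{N_2,N_3\}$, we determined it when $\Sigma\succeq6(P+N_{\max})I$, and for any two distinct interferences when $N_2=N_3$. We do not claim that the constant 6 is best possible. The case $N_3<N_1$, and the case $N_2\ne N_3$ below the interference threshold, are not settled here.

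## References

[1] S. Hajizadeh and G. A. Hodtani, "Three-receiver broadcast channels with side information," arXiv:1205.3863, 2012.

[2] S. Borade, L. Zheng and M. Trott, "Multilevel broadcast networks," *Proc. IEEE ISIT*, 2007.

[3] C. Nair and A. El Gamal, "The capacity region of a class of three-receiver broadcast channels with degraded message sets," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[4] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, vol. 9, 1980.

[5] M. H. M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[6] Y. Steinberg, "Coding for the degraded broadcast channel with random parameters, with causal and noncausal side information," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[7] S. Bahrami and G. A. Hodtani, "Capacity bounds and a certain capacity region for special three-receiver broadcast channels with side information," arXiv:1408.3800, 2014.

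[8] C. Nair, A. El Gamal and Y.-K. Chia, "An achievability scheme for the compound channel with state noncausally available at the encoder," arXiv:1004.3427, 2010.

[9] P. Piantanida and S. Shamai, "On the capacity of compound state-dependent channels with states known at the transmitter," arXiv:1004.4917, 2010.

[10] Y. Steinberg and S. Shamai, "Achievable rates for the broadcast channel with states known at the transmitter," *Proc. IEEE ISIT*, 2005.

[11] A. Khisti, U. Erez, A. Lapidoth and G. W. Wornell, "Carbon copying onto dirty paper," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[12] S. Rini and S. Shamai, "On the capacity of the carbon copy onto dirty paper channel," arXiv:1707.02398, 2017.

[13] Y. Geng and C. Nair, "The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[14] J. Wang and J. Chen, "A monotone path proof of an extremal result for long Markov chains," *Entropy*, vol. 21, 2019.

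[15] A. Gohari and C. Nair, "Outer bounds for multiuser settings: The auxiliary receiver approach," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[16] E. Carlen and D. Cordero-Erausquin, "Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities," *Geom. Funct. Anal.*, vol. 19, 2009.

[17] A. El Gamal and Y.-H. Kim, *Network Information Theory*, Cambridge University Press, 2011.

[18] D. P. Palomar and S. Verdú, "Gradient of mutual information in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[19] P. Bergmans, "A simple converse for broadcast channels with additive white Gaussian noise," *IEEE Trans. Inf. Theory*, vol. 20, 1974.
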